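# Online MDP Configuration against a Changing Agent: Sharp Regret Exponents under a Total Variation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online configuration of episodic Markov decision processes when the agent's policy changes between episodes. The configurator may perturb a nominal transition function within a total variation budget $\varepsilon$, which is the model-attack decision space of Maran et al. (2024). Against a fixed deterministic agent with deterministic losses, they obtain regret independent of the number of episodes $T$. We prove that, against a changing agent, the minimax regret over two-action MDPs with $N$ states is

$$\exp\Big((1+o(1))\sqrt{\varepsilon N/(2e)}\Big)\sqrt T,$$

up to a factor $\sqrt{\log T}$. This holds when $\log^2N/N\ll\varepsilon\ll N$, the horizon is much larger than $\sqrt{\varepsilon N}$, and $T\ge N^{5\sqrt{\varepsilon N}}$. We also treat fewer episodes. For fixed $\varepsilon$, worst-case horizon and $T=\lceil\exp(N^\theta)\rceil$, the minimax regret is $T^{1-\min\{\theta,1/2\}+o(1)}$. In particular, no bound $\mathrm{poly}(N)\,T^{1-\alpha}$ with $\alpha>0$ is possible. The lower bounds use a known deterministic loss and i.i.d. deterministic policies. The upper bounds come from a variant of EXP4 that is not computationally efficient.

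## Introduction

In the online configuration of a Markov Decision Process (MDP), the learner controls the transitions and someone else chooses the actions. Maran et al. (2024) formulated this problem for continuous sets of transition functions and an agent with one unknown deterministic policy. With $N$ states and horizon $H$, their configurator has regret at most $(H+1)N$ for deterministic losses and $\widetilde{\mathcal O}(N\sqrt T+HN)$ for stochastic ones. They leave open what happens when the agent's policy is dynamic.

Dynamic policies arise even if nobody is learning. Consider a booking website that occasionally redirects a visitor to a different page. Each visitor follows a fixed plan, but each session brings a new visitor. The operator also wants the site to behave almost as designed, so she caps the sum of all redirection probabilities. This cap is the total variation budget that Maran et al. use to describe model attacks.

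Known hardness results for changing environments do not settle this problem. They rely on a learner who must make a correct choice at each of many steps. With a constant budget, the configurator intervenes only a constant number of times per episode in expectation, however long the episode is. One might therefore hope for polynomial regret. We show that this hope fails, although the budget does remove the exponential dependence on the horizon.

### Related Work

**Configurable MDPs and attacks.** Configurable MDPs are due to Metelli, Mutti, and Restelli (2018). Ramponi et al. (2021) consider an online configurator with finitely many configurations, and Rakhsha et al. (2020) study the poisoning of transitions at training time. Our model and decision space are those of Maran et al. (2024), with the fixed-policy assumption removed.

**Changing transitions and opponents.** Abbasi-Yadkori et al. (2013) use parities to prove computational hardness for MDPs with adversarial transitions. Tian et al. (2021) prove a regret lower bound $\Omega(\min\{\sqrt{2^HT},T\})$. Liu, Wang, and Jin (2022) obtain exponential lower bounds when the opponent's actions are observed, building on the latent MDPs of Kwon et al. (2021). Wang et al. (2026) determine the exponential minimax rate against history-dependent policies. Schlisselberg, Lancewicki, and Mansour (2026) reduce the exponent by confining the *adversary* to a few steps. Here the adversary is unrestricted, while the *learner and her comparator* have a budget. We are not aware of earlier minimax bounds for this case.

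**Mediator feedback.** Our algorithm builds on EXP4 (Auer et al. 2002). McMahan and Streeter (2009) bound the regret with expert advice through the sum, over outcomes, of the largest probability that an expert assigns to the outcome. Eldowa et al. (2024) refine this quantity. Our upper bound estimates a truncated version of it on trajectories.

### Original Contribution

We determine the exponent of the minimax regret, including its leading constant, for sufficiently large $T$ and horizons much longer or much shorter than $\sqrt{\varepsilon N}$ (Theorem 4 gives the precise ranges). For a fixed budget and worst-case horizon, we also determine to first order the logarithm of the number of episodes needed to reach a small average regret (Theorem 6).

The main work is the lower bound, which faces two obstacles. First, a Markov agent has no memory beyond its state, and the configurator can overwrite that state. We handle this with strongly biased parities, so that the relevant trajectories stay on a single line of states. Second, the configurator can explore faster by spreading her budget thinly. We construct a population of agents against which a configuration is optimal only if it splits the budget equally among exactly $k$ layers. This step gives the sharp constant.

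The second construction uses an explicit cubic certificate in the spirit of Bollobás (1976), who showed that linear combinations of elementary symmetric polynomials on the simplex are extremized by vectors that are uniform on their support. Making informative decisions costly is a familiar device from partial monitoring (Cesa-Bianchi, Lugosi, and Stoltz 2006).

## Problem Formulation

### Online MDPs with a Budget

The state space $X$ has at most $N$ states and is divided into layers $X_0,\dots,X_H$, where $X_0$ and $X_H$ are singletons. The action set is $A$. A transition function $P$ gives a distribution $P(\cdot|x,a)$ on $X_{h+1}$ for each $x\in X_h$, $h<H$, and $a\in A$. The configurator knows a nominal transition function $\overline P$, and her decision space is

$$\mathcal I=\{P:\mathrm{TV}(P,\overline P)\le\varepsilon\},\qquad \mathrm{TV}(P,P'):=\sum_{x,a}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1 .$$

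Maran et al. use a strict inequality, which by continuity does not affect our bounds. Logarithms are natural, and throughout we write

$$b:=\varepsilon/2,\qquad \sigma:=\sqrt{bN/e}=\sqrt{\varepsilon N/(2e)}.$$

Thus $b$ is the total probability mass that the configurator may move.

### Changing Agents

Episode $t$ proceeds as follows.

1. The environment chooses a Markov policy $\pi_t$ and a loss $\ell_t:X\times A\to[0,1]$. These may depend on earlier episodes.
2. Simultaneously, the configurator chooses $P_t\in\mathcal I$, possibly at random.
3. A trajectory $\tau_t=(x_0,a_0,\dots,x_H)$ is generated by $\pi_t$ and $P_t$. The configurator observes it and the losses along it.

A *population* is a distribution over deterministic Markov policies. In all our lower bounds, the policies $\pi_t$ are drawn i.i.d. from an unknown population, and $\ell_t=\ell$ is known in advance.

### Performance Metric

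Let $J_t(P)$ be the expectation of $\ell_t(\tau):=\sum_{h<H}\ell_t(x_h,a_h)$ under $\pi_t$ and $P$.

**Definition 1 (Regret).** *The regret of the configurator is*

$$R_T:=\sup_{P\in\mathcal I}\mathbb E\sum_{t=1}^T\big(J_t(P_t)-J_t(P)\big).$$

**Definition 2 (Minimax Regret).** *We write $\mathfrak R_T(N,H,\varepsilon)$ for the supremum of $\inf_{\text{algorithm}}\sup_{\text{environment}}R_T$ over all nominal MDPs with two actions, at most $N$ states and horizon at most $H$.*

## Interpretation of the Setting

**Rational agents.** Give the agent of episode $t$ the reward $r_t(x,a)=\mathbf 1[a=\pi_t(x)]$. A deterministic $\pi_t$ is then optimal under every transition function. Our lower bounds therefore apply to agents with i.i.d. private rewards who observe the configuration and best respond to it.

**No-regret agents.** If the agent's reward is constant, every sequence of policies has zero regret. Hence the assumption that the agent has no regret cannot, on its own, circumvent our lower bounds.

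## Finite-Time Bounds

### Algorithm

For $P\in\mathcal I$, let $C_P=\min\{P,\overline P\}$ entrywise and $D_P=P-C_P$. We call a step taken through $D_P$ a *diversion*. Define

$$W_P(\tau)=\prod_{h<H}P(x_{h+1}|x_h,a_h),$$

$$W_P^k(\tau)=\sum_{\substack{K\subseteq\{0,\dots,H-1\}\\|K|\le k}}\ \prod_{h\in K}D_P(x_{h+1}|x_h,a_h)\prod_{h\notin K}C_P(x_{h+1}|x_h,a_h).$$

The second quantity is the part of the first that uses at most $k$ diversions. We also set

$$\Gamma_k=1+\sum_{j=1}^k\Big(\frac{e\sigma}{j}\Big)^{2j},\qquad \iota=N^2|A|\log(2+\varepsilon T).$$

> **Algorithm 1: Truncated EXP4**
>
> **Require:** an integer $k\ge0$.
>
> 1. Let $\mathcal C$ be a maximal subset of $\mathcal I$ with pairwise TV distances above $2/T$. Set $\eta=\sqrt{2\iota/(H^2\Gamma_kT)}$.
> 2. In episode $t$, draw $P_t\in\mathcal C$ from $q_t(P)\propto\exp\big(-\eta\sum_{s<t}\widehat J_s(P)\big)$.
> 3. Observe $\tau_t$ and, for all $P\in\mathcal C$, set
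> $$\widehat J_t(P)=\frac{W_P^k(\tau_t)\,\ell_t(\tau_t)}{\sum_{P'\in\mathcal C}q_t(P')W_{P'}(\tau_t)}.$$

### Upper and Lower Regret Bounds

Complete proofs of all results are in the Appendix.

**Theorem 1.** *Let $\beta_k=b^{k+1}/(k+1)!$ if $k<H$, and $\beta_k=0$ otherwise. Against every environment, Algorithm 1 satisfies*

$$R_T\le H\sqrt{2\iota\Gamma_kT}+H\beta_kT+H.$$

*Proof Sketch.* More than $k$ diversions occur with probability at most $\beta_k$, which controls the bias. Any $j$ specified diversions have weight at most $(b/j)^j$, and their destinations can be chosen in at most $N^j/j!$ ways. This bounds the second moment by $H^2\Gamma_k$. □

The function $x\mapsto(e\sigma/x)^{2x}$ increases on $(0,\sigma]$ and has maximum $e^{2\sigma}$ at $x=\sigma$. Thus the bound is dominated by very rare episodes with about $\sigma$ diversions. The next two results show that these episodes do determine the regret. The first holds for every $T$.

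**Theorem 2.** *Let $k\ge\max\{1,b\}$ and $w\ge16$ be integers, and put $p=(b/k)^k$. There is a two-action MDP with horizon $k+2$, with $k(w+2)+4$ states and with a known deterministic loss, such that for every $T$ and every algorithm some population forces*

$$R_T\ge\frac{2^{-k}}{20}\min\Big\{pT,\sqrt{w^kpT}\Big\}.$$

*Proof Sketch.* Each of $k$ layers contains $w$ states that are reachable only by a diversion. One state in each layer is secret. The agent's last action is correlated with the parity of its actions at the secret states. An episode reveals something about the secret only if it visits all of them. □

Theorem 2 loses a factor exponential in $k$, which changes the constant in the exponent when $k$ is of order $\sigma$. The next theorem removes this loss.

**Theorem 3.** *Let $m\ge k\ge\max\{2,b\}$ and $w\ge1$ be integers. Put*

$$p=(b/k)^k,\qquad M=\binom mk w^k,\qquad \Lambda=528\,(2k)^{2k}m^6/b^2,$$

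*and assume $M\ge16e^k$. There is a two-action MDP with horizon $2m+1$, with $m(w+4)+2$ states and with a known deterministic loss, such that for every $T\ge\Lambda^2M^3/p$ and every algorithm some population forces*

$$R_T\ge\frac{\sqrt{MpT}}{1728\,m^3}.$$

*Proof Sketch.* The secret now also specifies $k$ layers out of $m$. By spreading her budget over all $m$ layers, the configurator could test candidate secrets up to $e^k$ times faster. We add agents who charge her a multiple of $\sum_jv_j(v_j-1/k)^2$, where $v_j$ is the fraction of the budget spent on the $j$-th layer. Further agents charge her for spending it anywhere else. She must then either pay these charges or test candidates at a total rate of at most $3p$ per episode. □

## Minimax Rates

### Many Episodes

**Theorem 4.** *Let $N\to\infty$, and let $\varepsilon,H,T$ depend on $N$ so that*

$$\varepsilon=o(N),\qquad \min\{\sigma,H\}/\log N\to\infty,\qquad T\ge N^{10\min\{\sigma,H\}}.$$

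*(i) If $H/\sigma\to\infty$, then*

$$e^{(1-o(1))\sigma}\sqrt T\ \le\ \mathfrak R_T(N,H,\varepsilon)\ \le\ e^{(1+o(1))\sigma}\sqrt{T\log T}.$$

*(ii) If $H/\sigma\to0$ and $\varepsilon\le H$, then*

$$(\sigma/H)^{(1-o(1))H}\sqrt T\ \le\ \mathfrak R_T(N,H,\varepsilon)\ \le\ (\sigma/H)^{(1+o(1))H}\sqrt{T\log T}.$$

This identifies the budgets for which a guarantee like that of Maran et al. extends to changing agents.

**Corollary 5.** *Let $\varepsilon=\varepsilon(N)=o(N)$. The bound $\mathfrak R_T(N,N,\varepsilon)\le N^{O(1)}\sqrt{T\log(2T)}$ holds uniformly in $T$ if and only if $\varepsilon=O(\log^2N/N)$.*

**Remark 1.** For fixed $\varepsilon$, the condition on $T$ in Theorem 4(i) is necessary up to the constant 10. If $\log T=o(\sigma\log N)$, take $k=\lceil N^{1/4}+8\log T/\log N\rceil=o(\sigma)$. Then $\beta_k\le1/T$ for large $N$ and $\Gamma_k=e^{o(\sigma)}$, so Theorem 1 gives regret $e^{o(\sigma)}\sqrt T$.

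### Fewer Episodes

We next ask when the average regret per step falls below $\delta$.

**Theorem 6.** *Fix $\varepsilon>0$ and $\alpha\in(0,1)$. There are $N_0$ and $\delta_0>0$ such that the following holds for all $N\ge N_0$ and $0<\delta\le\delta_0$. Put*

$$\mathcal L=\log(1/\delta)\cdot\max\Big\{2,\ \frac{\log N}{\log\log(1/\delta)}\Big\}.$$

*(i) If $\log T\ge(1+\alpha)\mathcal L$, then $\mathfrak R_T(N,H,\varepsilon)\le\delta HT$ for every $H$.*

*(ii) If $\log T\le(1-\alpha)\mathcal L$, then $\mathfrak R_T(N,H,\varepsilon)>\delta HT$ for some $H\le N$.*

Thus every fixed accuracy is reached in polynomially many episodes, but the degree of the polynomial grows as $\log(1/\delta)/\log\log(1/\delta)$. In terms of regret, the exponent of $T$ moves continuously from $1$ to $1/2$.

**Corollary 7.** *Fix $\varepsilon,\theta>0$ and let $T=\lceil\exp(N^\theta)\rceil$. As $N\to\infty$,*

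$$\mathfrak R_T(N,N,\varepsilon)=T^{1-\min\{\theta,1/2\}+o(1)}.$$

*In particular, for fixed $\varepsilon,\alpha>0$, no algorithm guarantees regret $N^{O(1)}T^{1-\alpha}$.*

## Conclusions

For model attacks with any fixed positive budget, the polynomial guarantees of online MDP configuration do not extend to changing agents. They fail already for a known loss and an i.i.d. population of optimal deterministic agents. For long horizons and many episodes, the coefficient of $\sqrt T$ is a stretched exponential in the number of states, with exponent asymptotic to $\sqrt{\varepsilon N/(2e)}$.

**Future Works.** We have not determined the leading constant when $H$ is comparable to $\sqrt{\varepsilon N}$. We do not know whether the factor $\sqrt{\log T}$ is needed. Finally, Algorithm 1 enumerates a net of the decision space, and it is open whether its running time can be brought close to its sample complexity.

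## Appendix: Omitted Proofs

We write $\mathsf e_j$ for the $j$-th elementary symmetric polynomial. For nonnegative arguments, $\mathsf e_j(v)\le(\sum_iv_i)^j/j!$.

**Lemma 1 (Coupling).** *For any policy, the trajectories under $P$ and $P'$ can be coupled so that they differ with probability at most $\frac12\mathrm{TV}(P,P')$.*

*Proof.* While the trajectories agree, use the same action and a maximal coupling of the next states. The first disagreement occurs at step $h$ with probability at most $\frac12\sum_{x\in X_h,a}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1$. Sum over $h$. □

### Finite-Time Bounds: The Upper Bound

**Proof of Theorem 1.** Write $\pi(\tau)=\prod_h\pi(a_h|x_h)$. For every $P\in\mathcal I$, the entries of $D_P$ sum to at most $b$.

*(Part 1) The net.* Transition functions lie in a space of dimension at most $N^2|A|$. The TV balls of radius $1/T$ around the points of $\mathcal C$ are disjoint and lie in a ball of radius $\varepsilon+1/T$. Comparing volumes gives $\log|\mathcal C|\le\iota$. Every $P\in\mathcal I$ is within $2/T$ of $\mathcal C$. By Lemma 1, restricting the comparator to $\mathcal C$ costs at most $H$ in total.

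*(Part 2) The bias.* Generate each transition together with a mark: move to $x'$ unmarked with probability $C_P(x'|x,a)$, and marked with probability $D_P(x'|x,a)$. Then $\pi(\tau)W^k_P(\tau)$ is the probability of producing $\tau$ with at most $k$ marks.

Given the past, step $h$ is marked with probability at most $d_h$, the total mass of $D_P$ on rows of layer $h$. Hence more than $k$ marks occur with probability at most $\mathsf e_{k+1}(d_0,\dots,d_{H-1})\le\beta_k$.

Let $\mathbb E_t$ condition on the earlier episodes and on $\pi_t,\ell_t$. The conditional law of $\tau_t$ is $\pi_t(\tau)Q_t(\tau)$, where $Q_t=\sum_Pq_t(P)W_P$. Since $q_t$ has full support on $\mathcal C$,

$$\mathbb E_t\widehat J_t(P)=\sum_\tau\pi_t(\tau)W_P^k(\tau)\ell_t(\tau)\in\big[J_t(P)-H\beta_k,\ J_t(P)\big].$$

*(Part 3) The second moment.* By the AM–GM inequality, a product of $j$ distinct entries of $D_P$ is at most $(b/j)^j$, which we read as $1$ for $j=0$. Therefore

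$$W^k_P(\tau)\le F(\tau):=\sum_{|K|\le k}\Big(\frac b{|K|}\Big)^{|K|}\prod_{h\notin K}\overline P(x_{h+1}|x_h,a_h).$$

Summing backwards from the last layer gives

$$\sum_\tau\pi(\tau)\prod_{h\notin K}\overline P(x_{h+1}|x_h,a_h)=\prod_{h\in K}|X_{h+1}|.$$

Using $j!\ge(j/e)^j$ and $ebN=e^2\sigma^2$, we obtain

$$\sum_\tau\pi(\tau)F(\tau)\le\sum_{j=0}^k\Big(\frac bj\Big)^j\frac{N^j}{j!}\le\Gamma_k .$$

Since $(W_P^k)^2\le F\,W_P$, it follows that

$$\mathbb E_t\sum_Pq_t(P)\widehat J_t(P)^2\le H^2\sum_{\tau:\,Q_t(\tau)>0}\pi_t(\tau)\frac{\sum_Pq_t(P)W_P^k(\tau)^2}{Q_t(\tau)}\le H^2\Gamma_k .$$

*(Part 4) Conclusion.* For nonnegative loss vectors and every $P\in\mathcal C$, exponential weights satisfy

$$\sum_t\langle q_t,\widehat J_t\rangle-\sum_t\widehat J_t(P)\le\frac{\log|\mathcal C|}{\eta}+\frac\eta2\sum_t\langle q_t,\widehat J_t^{\,2}\rangle$$

(see Lattimore and Szepesvári 2020, Chapter 11). Take expectations and apply Parts 1–3. □

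### Finite-Time Bounds: Tools for the Lower Bounds

We work with the gain $g=1-\ell$. Let $V_\mu(P)$ be the expected total gain of $P$ against a population $\mu$. Since $\pi_t$ is independent of $P_t$, the regret against $\mu$ is

$$R_T(\mu)=\mathbb E\sum_t\Big(\max_{P\in\mathcal I}V_\mu(P)-V_\mu(P_t)\Big).$$

Let $\mathrm{KL}_P(\mu,\mu')$ be the Kullback–Leibler divergence between the laws of one trajectory under $(P,\mu)$ and $(P,\mu')$. The next lemma is the usual change of measure (Auer et al. 2002).

**Lemma 2 (Testing).** *Fix an algorithm and a population $\mu_0$. Let populations $\mu_S$ and sets $\mathcal G_S\subseteq\mathcal I$ be indexed by $M$ values of $S$. Suppose that:*

*(a) every $P\notin\mathcal G_S$ is suboptimal by at least $\gamma$ against $\mu_S$;*

*(b) every $P$ belongs to at most $M/4$ of the sets $\mathcal G_S$;*

*(c) $\frac1M\sum_S\mathbb E_{\mu_0}\sum_t\mathrm{KL}_{P_t}(\mu_0,\mu_S)\le1/8$.*

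*Then $\max_SR_T(\mu_S)\ge\gamma T/2$.*

*Proof.* Let $f_S$ be the fraction of episodes with $P_t\in\mathcal G_S$. By (b), the average over $S$ of $\mathbb E_{\mu_0}f_S$ is at most $1/4$. By the chain rule, (c) bounds the average divergence between the laws of the whole interaction. Pinsker's and Jensen's inequalities then show that the average of $\mathbb E_{\mu_S}f_S$ is at most $1/4+\sqrt{1/16}=1/2$. Finally, (a) gives $R_T(\mu_S)\ge\gamma T(1-\mathbb E_{\mu_S}f_S)$. □

**The MDPs.** Both constructions have $A=\{0,1\}$, $X_0=\{c_0\}$ and

$$X_h=\{c_h,z_h\}\cup Y_h\qquad(1\le h\le H-1),$$

with $Y_{H-1}=\emptyset$. We call $z_h$ a *sink* and the elements of $Y_h$ *probes*. For $h\le H-2$, the nominal transitions are deterministic:

- both actions lead from $c_h$ to $c_{h+1}$, and from $z_h$ to $z_{h+1}$;
- from a probe, action $0$ leads to $c_{h+1}$ and action $1$ ("quit") leads to $z_{h+1}$.

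No nominal transition enters a probe. The gain at $c_{H-1}$ is $g(c_{H-1},a)=a$, and gains that we do not specify are zero. Our policies play $0$ everywhere except possibly at the probes and at $c_{H-1}$. We write $y=\pi(c_{H-1})$.

**The signal.** A *secret* $S$ is a set of $k$ probes in distinct layers. Fix $\rho\in(0,1/2]$ and $\Delta>0$ with $\Delta(1/\rho-1)^k\le1/4$. In the populations $\nu_0$ and $\nu_S$, the actions $\pi(i)$ at the probes are independent Bernoulli$(\rho)$ variables. Under $\nu_0$, the action $y$ is an independent fair bit. Under $\nu_S$, given the actions at the probes, $y=1$ has probability

$$\frac12+\Delta\chi_S,\qquad \chi_S:=\prod_{i\in S}\Big(1-\frac{\pi(i)}\rho\Big).$$

Let $Z_S=\chi_S$ if the trajectory visits all of $S$ and also $c_{H-1}$, and let $Z_S=0$ otherwise. We write $\mathbb E_P$ for expectation under $P$ and $\nu_0$.

**Lemma 3 (Signal).** *For every $P$,*

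$$V_{\nu_S}(P)=V_{\nu_0}(P)+\Delta\,\mathbb E_PZ_S,\qquad \mathrm{KL}_P(\nu_0,\nu_S)\le3\Delta^2\,\mathbb E_PZ_S^2 .$$

*Proof.* The prefix $(x_0,a_0,\dots,x_{H-1})$ has the same law under both populations, and it determines $Z_S$. Given the prefix, the actions at unvisited probes remain independent Bernoulli$(\rho)$ variables, so their factors in $\chi_S$ have mean zero.

If $x_{H-1}=c_{H-1}$, the last action therefore has conditional mean $1/2$ under $\nu_0$ and $1/2+\Delta Z_S$ under $\nu_S$. Otherwise it is $0$ under both. This proves the identity. The inequality follows because the divergence between Bernoulli$(1/2)$ and Bernoulli$(1/2+x)$ is $-\frac12\log(1-4x^2)\le3x^2$ for $|x|\le1/4$. □

### Finite-Time Bounds: Proof of Theorem 2

Take $H=k+2$ and $|Y_h|=w$ for $1\le h\le k$. There are $M=w^k$ secrets. Set $g(z_{H-1},\cdot)=1/2$ and

$$\rho=\frac12,\qquad \Delta=\frac15\min\Big\{1,\sqrt{M/(pT)}\Big\}.$$

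Then $V_{\nu_0}(P)=1/2$ for every $P$, and $|Z_S|\in\{0,1\}$.

For $P\in\mathcal I$ and a probe $i$, let $U_i=\max_{x,a}P(i|x,a)$, and put $U_S=\prod_{i\in S}U_i$. No nominal transition enters a probe, so $\sum_iU_i\le b$. The probability of visiting all of $S$ is at most $U_S$. Together with AM–GM, this gives

$$\mathbb E_PZ_S\le\mathbb E_PZ_S^2\le U_S,\qquad \sum_SU_S=\prod_{h=1}^k\sum_{i\in Y_h}U_i\le p. \tag{1}$$

For $S=\{s_1,\dots,s_k\}$ with $s_h\in Y_h$, put $s_0=c_0$. Let $P_S$ divert mass $b/k$ from $(s_{h-1},0)$ to $s_h$ for each $h$. This configuration is feasible because $b\le k$. Under $P_S$, we have $Z_S\ne0$ exactly when all $k$ diversions occur and the agent never quits, and then $Z_S=1$. Hence $\mathbb E_{P_S}Z_S=2^{-k}p$.

Apply Lemma 2 to $\nu_0$, the populations $\nu_S$, and $\mathcal G_S=\{P:U_S>2^{-k-1}p\}$. By Lemma 3 and (1):

- condition (a) holds with $\gamma=2^{-k-1}\Delta p$;
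- every $P$ lies in at most $2^{k+1}\le16^k/4\le M/4$ of the sets;
- the quantity in (c) is at most $3\Delta^2pT/M\le3/25<1/8$.

The resulting bound $\gamma T/2$ is the one claimed. □

### Finite-Time Bounds: Proof of Theorem 3

We begin with the cubic certificate. For $v\in\mathbb R^m$, define

$$\Phi(v)=\sum_jv_j\Big(v_j-\frac1k\Big)^2,\qquad \Psi(v)=\Big(1-\frac1k\Big)^2-\Big(3-\frac4k\Big)\mathsf e_2(v)+3\mathsf e_3(v).$$

The penalty that we want to impose is $\Phi$. The gain of a population is affine in the transitions of each layer, so we will implement the multi-affine polynomial $\Psi$ instead.

**Lemma 4.** *Let $k\ge2$, $v\ge0$ and $\xi:=1-\sum_jv_j\ge0$. Then:*

*(i) $\Psi(v)\ge\Phi(v)-\frac32\xi$, and $\Psi(v)=\Phi(v)$ when $\xi=0$;*

*(ii) $\mathsf e_k(v)\le2k^{-k}+4k^4\Phi(v)$.*

*Proof.* (i) Put $s=1-\xi$. Newton's identities give $\sum_jv_j^2=s^2-2\mathsf e_2$ and $\sum_jv_j^3=s^3-3s\mathsf e_2+3\mathsf e_3$. Therefore

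$$\Psi-\Phi=(1-1/k)^2-s(s-1/k)^2-3\xi\,\mathsf e_2 .$$

This vanishes for $s=1$. In general $0\le s\le1$, $|s-1/k|\le1-1/k$ and $\mathsf e_2\le1/2$, which proves the inequality.

(ii) Let $B=\{j:|v_j-1/k|\le1/(2k^2)\}$. Since $(k+1)\big(\frac1k-\frac1{2k^2}\big)>1$, we have $|B|\le k$. So at most one monomial of $\mathsf e_k$ uses only indices in $B$, and its value is at most $k^{-k}(1+\frac1{2k})^k\le2k^{-k}$. The other monomials sum to at most

$$\mathsf e_{k-1}(v)\sum_{j\notin B}v_j\le\sum_{j\notin B}v_j\le4k^4\Phi(v).\qquad\square$$

*(Part 1) The MDP.* Take $H=2m+1$. Each layer $2j-1$, $j\in[m]$, contains $w$ probes, and the even layers contain none. There are $M=\binom mkw^k$ secrets. Set $g(i,1)=1/2$ for every probe $i$. The total gain of any trajectory lies in $[0,m/2+1]\subseteq[0,m]$. Put

$$\rho=\frac1{2k},\qquad\Delta=\frac19\sqrt{\frac M{pT}},\qquad\kappa=\frac1{22}\Big(\frac bm\Big)^3,\qquad\omega=\frac1{24m^3}.$$

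Then $\Lambda=(2k)^{2k}b/(\omega\kappa)\ge(2k)^{2k}$. The assumption on $T$ gives $\Delta\Lambda\le1/9$. In particular, the populations $\nu_S$ are well defined.

For an arbitrary $P\in\mathcal I$, define

$$u_i=P(i|c_{2j-2},0)\quad(i\in Y_{2j-1}),\qquad v_j=\frac1b\sum_{i\in Y_{2j-1}}u_i,\qquad\xi=1-\sum_jv_j,$$

and put $u_S=\prod_{i\in S}u_i$. Since $\overline P$ is deterministic, $P$ puts total mass at most $b$ on non-nominal transitions. The entries $u_i$ account for $b(1-\xi)$ of it. Hence $\xi\ge0$, and all other non-nominal transitions have total mass at most $b\xi$.

Let $P^\circ$ be obtained from $P$ by returning this other mass to the nominal transitions. By Lemma 1,

$$\text{trajectories under }P\text{ and }P^\circ\text{ can be coupled to differ with probability at most }b\xi. \tag{2}$$

Under $P^\circ$, an agent that quits earns $1/2$ and stays in the sinks, while an agent that never quits reaches $c_{H-1}$. In particular, $V_{\nu_0}(P^\circ)=1/2$.

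Let $P_S$ be the configuration whose only non-nominal entries are $u_i=b/k$ for $i\in S$. It satisfies $P_S^\circ=P_S$ and $\xi=\Phi(v)=\Psi(v)=0$.

*(Part 2) Charging for misplaced budget.* For $B\subseteq[m]$ and $y\in\{0,1\}$, let $\pi_{B,y}$ quit exactly at the probes of the layers $2j-1$ with $j\in B$, and play $y$ at $c_{H-1}$. Let $\lambda_1$ be the uniform distribution on the policies $\pi_{\{j\},0}$, $j\in[m]$. We claim that

$$V_{\lambda_1}(P)\le\frac b{2m}-\frac{b\xi}{4m^2},\qquad V_{\lambda_1}(P_S)=\frac b{2m}. \tag{3}$$

Let $\zeta$ be the total mass of $P$ on non-nominal transitions into sinks, and let $\zeta'$ be its total mass on transitions from sinks to probes. Then $\zeta+\zeta'\le b\xi$.

The gain of $\pi_{\{j\},0}$ is half the probability of visiting $Y_{2j-1}$. Before that layer the policy plays only $0$, so it is in $z_{2j-2}$ with probability at most $\min\{1,\zeta\}$. Otherwise it is in $c_{2j-2}$. Summing over $j$ gives

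$$2m\,V_{\lambda_1}(P)\le b(1-\xi)+\min\{1,\zeta\}\,\zeta',$$

with equality for $P_S$. A minimum is at most any convex combination, so

$$\min\{1,\zeta\}\,\zeta'\le\min\{\zeta',b\zeta\}\le\frac{b\zeta'+b\zeta}{1+b}\le\frac{b^2\xi}{1+b}.$$

Thus $2mV_{\lambda_1}(P)\le b-b\xi/(1+b)$, and (3) follows from $1+b\le2m$.

*(Part 3) Charging for spreading.* By the description of $P^\circ$ in Part 1, the policy $\pi_{B,y}$ has gain

$$\frac12+\Big(y-\frac12\Big)\prod_{j\in B}(1-bv_j)$$

under $P^\circ$. Substituting $v_j=\big(1-(1-bv_j)\big)/b$ into $\Psi$ gives an expansion

$$\Psi(v)=\sum_{|B|\le3}\psi_B\prod_{j\in B}(1-bv_j).$$

Since $b\le m$, its coefficients satisfy

$$\sum_B|\psi_B|\le1+3\binom m2\frac4{b^2}+3\binom m3\frac8{b^3}\le11\Big(\frac mb\Big)^3=\frac1{2\kappa}.$$

Let $\lambda_2$ play $\pi_{B,\mathbf 1[\psi_B<0]}$ with probability $2\kappa|\psi_B|$ for each $B$. With the remaining probability it plays $\pi_{\emptyset,y}$ for a fair bit $y$. Then

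$$V_{\lambda_2}(P^\circ)=\frac12-\kappa\Psi(v). \tag{4}$$

*(Part 4) The hard populations.* Define

$$\mu_0=(1-2\omega)\lambda_1+\omega\lambda_2+\omega\nu_0,\qquad\mu_S=(1-2\omega)\lambda_1+\omega\lambda_2+\omega\nu_S .$$

Against $\mu_0$, every $P_S$ has the same gain $V^*=(1-2\omega)\frac b{2m}+\omega$. Let $G(P)=V^*-V_{\mu_0}(P)$.

By (2), replacing $P$ with $P^\circ$ changes each of $V_{\lambda_2}$ and $V_{\nu_0}$ by at most $mb\xi$. Hence (3), (4) and Lemma 4(i) give

$$G(P)\ge(1-2\omega)\frac{b\xi}{4m^2}-2\omega mb\xi+\omega\kappa\Big(\Phi(v)-\frac32\xi\Big).$$

The first term is at least $b\xi/(8m^2)=3\omega mb\xi$. Moreover, $mb\ge22\kappa$. Thus $G(P)\ge\omega\kappa(\xi+\Phi(v))$, or equivalently

$$\Lambda\,G(P)\ge(2k)^{2k}\,b\,\big(\xi+\Phi(v)\big). \tag{5}$$

In particular, every $P_S$ is optimal against $\mu_0$, and $R_T(\mu_0)=\mathbb E_{\mu_0}\sum_tG(P_t)$.

*(Part 5) Information is bounded by regret.* Each factor of $\chi_S$ has absolute value $1$ or $2k-1$, so $Z_S\le Z_S^2\le(2k)^{2k}$. Under $P^\circ$, reaching $c_{H-1}$ means that the agent never quit. There $Z_S\in\{0,1\}$, and $Z_S=1$ has probability at most $u_S$. By (2),

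$$\mathbb E_PZ_S\le\mathbb E_PZ_S^2\le u_S+(2k)^{2k}b\,\xi. \tag{6}$$

For the configuration $P_S$, Bernoulli's inequality gives

$$\mathbb E_{P_S}Z_S=(1-\rho)^kp\ge p/2. \tag{7}$$

Next, Lemma 4(ii) and the inequalities $4k^4b^{k-1}\le4k^{k+3}\le(2k)^{2k}$ give

$$\sum_Su_S=b^k\mathsf e_k(v)\le2p+(2k)^{2k}b\,\Phi(v).$$

Combining this with (5) and (6), we obtain for every $P\in\mathcal I$

$$\frac1M\sum_S\mathbb E_PZ_S^2\le\frac{2p}M+\Lambda\,G(P). \tag{8}$$

*(Part 6) Conclusion.* If $R_T(\mu_0)\ge\sqrt{MpT}$, the theorem holds with the population $\mu_0$. Otherwise, $T\ge\Lambda^2M^3/p$ implies $\Lambda R_T(\mu_0)\le pT/M$. We verify the conditions of Lemma 2 with $\mathcal G_S=\{P:u_S>p/4\}$.

(a) By Lemma 3, (5), (6) and $\Delta\Lambda\le1$,

$$V_{\mu_S}(P)\le V^*-G(P)+\omega\Delta\big(u_S+\Lambda G(P)\big)\le V^*+\omega\Delta u_S .$$

By (7), $V_{\mu_S}(P_S)\ge V^*+\omega\Delta p/2$. So (a) holds with $\gamma=\omega\Delta p/4$.

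(b) We have $\sum_Su_S\le b^k/k!\le e^kp$. Hence each $P$ lies in at most $4e^k\le M/4$ of the sets.

(c) Joint convexity of the divergence gives $\mathrm{KL}_P(\mu_0,\mu_S)\le\mathrm{KL}_P(\nu_0,\nu_S)$. By Lemma 3 and (8), the quantity in (c) is at most

$$3\Delta^2\Big(\frac{2pT}M+\Lambda R_T(\mu_0)\Big)\le\frac{9\Delta^2pT}M=\frac19 .$$

Some $\mu_S$ therefore forces regret at least

$$\frac{\gamma T}2=\frac{\omega\sqrt{MpT}}{72}=\frac{\sqrt{MpT}}{1728\,m^3}.\qquad\square$$

### Minimax Rates

An MDP with at most $N$ states has horizon below $N$. The factors $H$ in Theorem 1 are therefore always at most $N$.

**Proof of Theorem 4.** The assumptions imply $\sigma=o(N)$ and $b=e\sigma^2/N=o(\sigma)$. For large $N$ they also imply $b\ge1/N$ and $\iota=O(N^2\log T)$.

*Upper bounds.* Apply Theorem 1 with $k$ equal to the horizon, so that $\beta_k=0$. In case (i), $\Gamma_k\le Ne^{2\sigma}$. In case (ii), $\Gamma_k\le N(e\sigma/H)^{2H}$. All factors polynomial in $N$ are absorbed because $\log N=o(\min\{\sigma,H\})$.

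*Lower bound in (i).* Apply Theorem 3 with

$$k=\lfloor\sigma\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac{H-1}2,\sqrt{\sigma N}\Big\}\Big\rfloor,\qquad w=\Big\lfloor\frac{N-2}m\Big\rfloor-4 .$$

The MDP has at most $N$ states and horizon at most $H$. Moreover $k=o(m)$, $w\to\infty$ and $mw\sim N$. So $m\ge k\ge\max\{2,b\}$ and $M\ge16e^k$ for large $N$.

From $M\le N^k$, $1/p\le N^{2k}$ and $\Lambda\le528N^{2k+8}$, we get

$$\Lambda^2M^3/p\le528^2N^{9k+16}\le N^{10\sigma}\le T.$$

Finally, $(m-k)wb\sim e\sigma^2$, so Stirling's formula gives

$$Mp\ge\frac{\big((m-k)wb\big)^k}{k!\,k^k}=e^{(2-o(1))\sigma}.$$

The factor $1728m^3$ is $e^{o(\sigma)}$, and the bound follows.

*Lower bound in (ii).* Apply Theorem 2 with $k=H-2$ and $w=\lfloor(N-4)/k\rfloor-2\sim N/H$. For large $N$, we have $k\ge H/2\ge b$ and $w\ge16$. Since $w^k/p=(wk/b)^k\le N^{2k}\le T$, the minimum in Theorem 2 equals $\sqrt{w^kpT}$. As $wb/k\sim e\sigma^2/H^2\to\infty$, we conclude that

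$$\frac{2^{-k}}{20}\sqrt{w^kp}=(\sigma/H)^{(1-o(1))H}.\qquad\square$$

**Proof of Corollary 5.** If $\varepsilon=O(\log^2N/N)$, then $e^{2\sigma}=N^{O(1)}$, and Theorem 1 with $k$ equal to the horizon gives the bound. Otherwise $\sigma/\log N\to\infty$ along a subsequence. On it, Theorem 4(i) with $H=N$ and $T=\lceil N^{10\sigma}\rceil$ contradicts the bound, because $\log T=N^{O(1)}$. □

**Proof of Theorem 6.** It suffices to prove that both claims eventually hold along any sequence with $N\to\infty$ and $\delta\to0$. Put $L=\log(1/\delta)$, and note that $\log N=o(\mathcal L)$.

(i) Let $k$ be the least nonnegative integer with $b^{k+1}/(k+1)!\le\delta/3$. Since $b$ is fixed, $k\log k\sim L$ and $k\sim L/\log L$. If $k\le\sigma$, then

$$\log\Gamma_k\le\log(k+1)+k\log(ebN/k^2)=k\log N-2L+o(L).$$

If $k>\sigma$, then $\log\Gamma_k\le\log(k+1)+2k=o(L)$. In both cases,

$$\log\big(36N^2\Gamma_k/\delta^2\big)\le(1+o(1))\mathcal L .$$

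Hence $\log T\ge(1+\alpha)\mathcal L$ eventually implies

$$T\ge\frac{36N^2\Gamma_k\log(2+\varepsilon T)}{\delta^2}=\frac{18\iota\Gamma_k}{\delta^2}\qquad\text{and}\qquad T\ge\frac3\delta .$$

Each of the three terms in Theorem 1 is then at most $\delta HT/3$.

(ii) Suppose first that $L\ge\sqrt N$, so that $\mathcal L=2L$. Theorem 2 with $k=\lceil b\rceil$ and $w=16$ gives a fixed MDP, of horizon $H=k+2$, with regret at least $c\sqrt T$ for some $c=c(\varepsilon)>0$. Since $\sqrt T\le\delta^{-(1-\alpha)}$, we eventually have $\delta HT\le H\delta^\alpha\sqrt T<c\sqrt T$.

Suppose now that $L<\sqrt N$. Let $k$ be the largest integer with

$$\big(b/(2k)\big)^k>20(k+2)\delta,$$

and let $w=\lfloor N/(2k)\rfloor$. Then $k\sim L/\log L$. Eventually $k\ge b$, $w\ge16$ and $k(w+2)+4\le N$. Moreover,

$$\log(w^k/p)=k\log(wk/b)\sim k\log N\sim\mathcal L .$$

Thus $T\le w^k/p$, and Theorem 2 gives $R_T\ge2^{-k}pT/20>\delta(k+2)T$ on an MDP of horizon $k+2$. □

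**Proof of Corollary 7.** Put $\theta'=\min\{\theta,1/2\}$ and $\delta=T^{-r}$ for a fixed $r>0$. Then $\log\log(1/\delta)\sim\theta\log N$, so $\mathcal L\sim(r/\theta')\log T$.

If $r<\theta'$, Theorem 6(i) eventually gives $\mathfrak R_T(N,N,\varepsilon)\le NT^{1-r}$. If $r>\theta'$, Theorem 6(ii) eventually gives $\mathfrak R_T(N,N,\varepsilon)>T^{1-r}$. Since $N=T^{o(1)}$, the first claim follows. For the second, choose $\theta<\alpha$. □
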